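# How Wide Must a Disentangled Dense Layer Be? Exact Orders for ReLU and Smooth Activations

Claude

*Autonomous unpublished manuscript*

## Abstract

Efficient dense layers such as EUGens replace a neuron $\sigma(\mathbf w^\top\mathbf x)$ by the dot product of $m$ features of the weights with $m$ features of the input. We ask how many features are needed for root-mean-square error $\varepsilon$ in all dimensions, when $\|\mathbf w\|\le R$, $\|\mathbf x\|\le1$ and the feature maps are arbitrary. We answer this up to a constant factor. For ReLU the optimal width is $\Theta\big((R/\varepsilon)^{2}e^{\pi\beta R/(4\varepsilon)}\big)$, where $\beta=0.2801\ldots$ is Bernstein's constant. For sigmoid, SiLU, Softplus and tanh, the Monte Carlo order $\varepsilon^{-2}$ holds below a critical scale. Above it the exponent grows with $R$, and we determine both the exponent and the logarithmic factor. For every Lipschitz activation, the exponent is set by the largest lens-shaped region to which the activation extends analytically. The optimal widths for the named activations are attained in near-linear time. For ReLU, and above the critical scale, Gaussian EUGens need at least their $4/3-o(1)$ power.

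## 1 Introduction

Feedforward layers (FFLs) account for much of the cost of running a neural network. One way to reduce this cost is to *disentangle* weights from inputs, approximating $\sigma(\mathbf w^\top\mathbf x)$ by $\langle\Psi(\mathbf w),\Phi(\mathbf x)\rangle$. The weight features can then be precomputed and merged with the next linear layer, so the saving depends on the number of features. EUGens [1] do this for a general activation in two steps. They approximate it by a polynomial, and they estimate the polynomial with products of random projections.

The two steps compete. A better polynomial has less bias, but it has larger coefficients and hence more variance. This raises a question about the whole family of layers: *what is the least width at which any disentangled layer reproduces a given neuron to accuracy $\varepsilon$?*

The answer becomes simple in the variable $u=\operatorname{artanh}t$, where $t$ is the normalized pre-activation. In this variable, a layer of width $m$ behaves like a low-pass filter with cutoff frequency about $\frac2\pi\ln m$. Our contributions are the following:

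- We determine the optimal width for ReLU up to a constant factor, although it is exponential in $1/\varepsilon$ (Theorem 3.1).
- We do the same for the standard smooth activations (Theorem 3.2), and we find the exponent for every Lipschitz activation (Theorem 3.3).
- We show that the exponents already apply when $d\gg\ln m$, and that fitting the features to the data does not improve them in the worst case (Sections 4.1 and 4.2).
- We prove that Gaussian EUGens are polynomially wider than necessary, and we give a near-linear-time layer of optimal width (Section 4.3).

All proofs are in Appendix A.

## 2 Related Work

Random features [4] and their dot-product versions [5–8] underlie SNNKs [2], EUGens [1] and the recent rational layers RaLiMPs [3]. These papers bound the bias and variance of particular constructions. The closest lower bound for arbitrary features is due to Otsuka et al. [9], who find the optimal order of the variance of *unbiased* features for the exponential kernel. Our lower bounds start from the same inequality between rank and nuclear norm. We must also allow bias, and the balance between bias and variance is what produces our rates.

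Udell and Townsend [10] and Budzinskiy [11] study entrywise low-rank approximation of function-generated matrices. For entire functions of the inner product with geometrically bounded derivatives, [11] obtains rank $O(\varepsilon^{-2}\ln(1/\varepsilon)\ln n)$. This does not cover ReLU or activations with complex singularities. The link between approximate rank and factorization norms is standard [12], as is the passage from approximate degree to exponential rank lower bounds [13].

Learning theory provides polynomial approximations with coefficient size $2^{O(1/\varepsilon)}$ for ReLU [15] and $(R/\varepsilon)^{O(R)}$ for the sigmoid [14]. Sketching them gives width bounds of the same form. These tools lose constant factors in the exponent, whereas our bounds are within a constant factor of the width itself.

We borrow several ideas. Averaging over rotations was used for kernel lower bounds in [16]. The passage from spherical harmonics to power series is Schoenberg's [17]. Relating approximation by bounded analytic functions to analytic continuation goes back to Walsh [18], and similar three-lines arguments appear in population recovery [19]. The recursive sketch in Section 4.3 follows Ahle et al. [8].

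## 3 The Optimal Width of Disentangled Layers

We rescale so that $\mathbf w,\mathbf x$ lie in the unit ball $\mathbb B^d$, and put $f(t)=\sigma(Rt)$ for $t\in[-1,1]$. A *disentangled layer of width $m$* is a random, jointly measurable pair of maps $\Psi,\Phi:\mathbb B^d\to\mathbb R^m$ with any joint law. This includes EUGens, SNNKs, RaLiMPs and low-rank layers. A complex feature counts as two real ones. Define
$$
\mathcal E_{m,d}(f)=\inf_{\Psi,\Phi}\ \sup_{\mathbf w,\mathbf x\in\mathbb B^d}\Big(\mathbb E\big[(\langle\Psi(\mathbf w),\Phi(\mathbf x)\rangle-f(\mathbf w^\top\mathbf x))^2\big]\Big)^{1/2},
$$
$$
\mathcal E_m(f)=\sup_d\mathcal E_{m,d}(f),\qquad m_*(\varepsilon)=\min\{m:\mathcal E_m(f)\le\varepsilon\}.
$$
We write $\asymp$ for equality up to constant factors as $\varepsilon\to0$. Constants may depend on $\sigma$ and $R$.

Bernstein's constant $\beta=0.280169\ldots$ is the limit of $n$ times the error of best uniform approximation of $|t|$ on $[-1,1]$ by polynomials of degree $n$ [20–22]. Our main result is the following.

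> **Theorem 3.1 (Optimal width for ReLU).** For $\sigma=\mathrm{ReLU}$,
> $$m_*(\varepsilon)\asymp\Big(\frac R\varepsilon\Big)^{2}\exp\Big(\frac{\pi\beta R}{4\varepsilon}\Big).$$
> In particular, $\mathcal E_m(f)\sim\pi\beta R/(4\ln m)$, where $\pi\beta/4=0.2200\ldots$

For a smooth activation, the answer depends on its complex singularities.

> **Theorem 3.2 (Optimal width for smooth activations).** Let $\lambda=\pi$ for sigmoid, SiLU and Softplus, and $\lambda=\pi/2$ for tanh.
>
> (a) If $R>\lambda$, put $\kappa=\dfrac{\pi}{2\arctan(\lambda/R)}>2$. Then
> $$m_*(\varepsilon)\asymp\begin{cases}\varepsilon^{-\kappa}\ln(1/\varepsilon)&\text{for sigmoid, SiLU and tanh,}\\ \varepsilon^{-\kappa}\ln^{1-\kappa}(1/\varepsilon)&\text{for Softplus.}\end{cases}$$
> (b) If $R<\lambda$, and for GELU at every $R$, we have $m_*(\varepsilon)\asymp\varepsilon^{-2}$.

Part (b) is the familiar Monte Carlo regime, included for comparison. At $R=10$, part (a) gives $\kappa\approx5.16$ for SiLU and $\kappa\approx10.08$ for tanh.

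To treat general activations, let $S_y=\{u\in\mathbb C:|\operatorname{Im}u|<y\}$. Its image under $\tanh$ is the lens bounded by two circular arcs joining $-1$ to $1$ through $\pm i\tan y$. For $y=\pi/4$ this lens is the unit disc. Let $\delta(f)$ be the supremum of those $y\le\pi/4$ for which $f$ has a bounded holomorphic extension to the lens, with $\delta(f)=0$ if there are none.

> **Theorem 3.3 (The exponent of a general activation).** For every nonconstant Lipschitz $f:[-1,1]\to\mathbb R$,
> $$\limsup_{\varepsilon\to0}\frac{\ln m_*(\varepsilon)}{\ln(1/\varepsilon)}=\frac{\pi}{2\delta(f)}\in[2,\infty].$$

These theorems rest on a reduction to one variable. Let $\mathcal A$ be the space of real power series $p(t)=\sum_{i\ge0}a_it^i$ with $[p]:=\sum_{i\ge1}|a_i|<\infty$. For functions, $\|\cdot\|$ denotes the supremum norm on $[-1,1]$ or on $\mathbb R$.

> **Proposition 3.4 (Reduction to one variable).** Let $f$ be continuous.
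>
> (a) Every $p\in\mathcal A$ satisfies $\mathcal E_{m+1}(f)^2\le\|f-p\|^2+2[p]^2/m$.
>
> (b) If $\mathcal E_m(f)\le\varepsilon$, then some $p\in\mathcal A$ satisfies
> $$\|f-p\|\le\varepsilon,\qquad (f(0)-p(0))^2+[p]^2/m\le\varepsilon^2.$$

In outline, the proofs continue as follows. Producing frequency $\xi$ in $p(\tanh u)$ costs
$$W(\xi)=\sqrt{1+|\xi|}\;e^{\pi|\xi|/4}$$
units of $[p]$ per unit of amplitude. A smooth activation needs the frequencies at which its spectrum exceeds $\varepsilon$, and the width is $W^2$ at the highest of them. ReLU needs frequencies up to $\beta R/(2\varepsilon)+O(1)$. Its bias then consumes almost the whole error budget, leaving variance of order $\varepsilon^3$. To prove this last point, we show that the dual measure in Bernstein's problem has an atom at the origin.

**Remark I:** The proof of Proposition 3.4(b) uses only unit vectors. A direct dependence on $\|\mathbf x\|_2$, as in EUGens, therefore cannot lower these widths.

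**Remark II:** The features need not be independent or unbiased. The lower bounds apply equally to orthogonal features, quasi-Monte Carlo features and rational surrogates.

## 4 Consequences for Layer Design

Throughout this section, $f$ is as in Theorem 3.1 or Theorem 3.2(a), with Lipschitz constant $L$. We address three questions:

- **(RQ1)** *How large must the input dimension be for these rates to apply?*
- **(RQ2)** *Does it help to fit the features to the weights and the data?*
- **(RQ3)** *Are EUGens optimal, and can an optimal layer be fast?*

### 4.1 Finite Input Dimension

> **Theorem 4.1 (The threshold is $d\asymp\ln m$).**
>
> (a) We have $\mathcal E_{m,d}(f)\ge\mathcal E_m(f)-3L/\sqrt d$. Hence Theorem 3.1 holds in each dimension $d\ge(R/\varepsilon)^4$, and Theorem 3.2(a) in each dimension $d\ge\varepsilon^{-2}$.
>
> (b) If $m\to\infty$ and $d/\ln m\to\infty$, then $\mathcal E_{m,d}(f)\sim\pi\beta R/(4\ln m)$ for ReLU, and $\mathcal E_{m,d}(f)=m^{-1/\kappa+o(1)}$ for the smooth activations.
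>
> (c) Both conclusions of (b) fail if $d=o(\ln m)$.

In particular, the rates apply when $m\le d$, the regime in which these layers are used. This answers **RQ1**.

### 4.2 Trained Features

Features fitted to $n$ weight rows and $n$ inputs amount to a low-rank approximation of the matrix $(f(\mathbf w_i^\top\mathbf x_j))_{i,j\le n}$.

> **Corollary 4.2 (Entrywise rank).** For $n\ge2$, every such matrix is within $\varepsilon$, entrywise, of a matrix of rank $m_*(\varepsilon)^{1+o(1)}\ln n$. There are such matrices with $\ln n=m_*(\varepsilon)^{o(1)}$ for which rank $m_*(\varepsilon)^{1-o(1)}$ is necessary.

So the answer to **RQ2**, for worst-case exponents, is no.

### 4.3 Gaussian EUGens and an Optimal Fast Layer

The Gaussian EUGen for a polynomial $p=\sum_ia_it^i$, from [1, Theorems 3.1 and 3.2], computes
$$a_0+\sum_{i\ge1}\frac{a_i}m\sum_{r=1}^m\prod_{j=1}^i(\mathbf g_{ijr}^\top\mathbf w)(\mathbf g_{ijr}^\top\mathbf x)$$
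with independent standard Gaussian vectors $\mathbf g_{ijr}$. It uses $m$ features for each degree.

> **Theorem 4.3 (Gaussian EUGens are not optimal).** Whatever polynomial it uses, a Gaussian EUGen with error at most $\varepsilon$ has $m\ge m_*(\varepsilon)^{4/3-o(1)}$.

> **Theorem 4.4 (Optimal width in near-linear time).** In every dimension there is a layer with error at most $\varepsilon$ and width $m=O(m_*(\varepsilon))$ whose feature maps take $O(d\ln^2m+m\ln^5m)$ arithmetic operations. It uses precomputed coefficients depending only on $f$ and $\varepsilon$.

Together these answer **RQ3**.

## 5 Conclusion

We have determined how many features it takes to separate the weights of a neuron from its input. For ReLU the number is exponential in $1/\varepsilon$, at a rate given by Bernstein's constant. For analytic activations it is polynomial, with an exponent given by the angle of a lens. Choosing the polynomial by band-limiting in $\operatorname{artanh}t$ and then sketching it recursively attains these limits.

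# Appendix

## A Proofs of the Theoretical Results

The letter $C$ denotes positive constants that may change from line to line.

### A.1 Proof of Proposition 3.4

**(a)** By truncation, we may assume that $p$ is a polynomial. Put
$$U(\mathbf w)=\bigoplus_{i\ge1}\operatorname{sgn}(a_i)\sqrt{|a_i|}\,\mathbf w^{\otimes i},\qquad V(\mathbf x)=\bigoplus_{i\ge1}\sqrt{|a_i|}\,\mathbf x^{\otimes i}.\tag{1}$$
Both squared norms are at most $[p]$, and $\langle U,V\rangle=p(\mathbf w^\top\mathbf x)-a_0$. Let $\mathbf G$ have $m$ rows and independent $N(0,1/m)$ entries. Then $\langle\mathbf GU,\mathbf GV\rangle$ has mean $\langle U,V\rangle$ and variance at most $2[p]^2/m$. One more feature supplies $a_0$.

**(b)** Take a layer of error at most $\varepsilon'$ in dimension $d\ge3$. Apply one independent Haar rotation to both arguments, and let $Z(\mathbf w,\mathbf x)$ be the output on the unit sphere. Then $\mathbb EZ=q(\mathbf w^\top\mathbf x)$ for a function $q$ with $|q-f|\le\varepsilon'$.

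Expand $q=\sum_kc_kP_k$ in Gegenbauer polynomials normalized by $P_k(1)=1$. Regard kernels as operators on $L^2$ of the uniform probability measure on the sphere. Then $\mathbb EZ$ has eigenvalues $c_k/N_k$ with multiplicities $N_k$, where $N_k$ is increasing, $N_1=d$, and $N_k\ge\binom{d+k-2}k$ [24].

For $j\ge1$, let $\Pi$ project onto harmonics of degree at least $j$, and put $\Gamma_j=\sum_{k\ge j}|c_k|$. This is the nuclear norm of $\Pi\,\mathbb EZ$. Since $Z$ has rank at most $m$,
$$\Gamma_j\le\mathbb E\|\Pi Z\|_*\le\big(m\,\mathbb E\|\Pi Z\|_{\rm HS}^2\big)^{1/2}<\infty.$$
Let $\tau_d$ be the law of the inner product of two independent uniform unit vectors. Separating mean and variance gives
$$\mathbb E\|\Pi Z\|_{\rm HS}^2\le\sum_{k\ge j}\frac{c_k^2}{N_k}+\varepsilon'^2-\int(f-q)^2d\tau_d.$$
Consequently,
$$\Big(\frac1m-\frac1{N_j}\Big)\Gamma_j^2+\int(f-q)^2d\tau_d\le\varepsilon'^2.\tag{2}$$
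We replace $q$ by the continuous sum of its series, which still satisfies $\|q-f\|\le\varepsilon'$.

Laplace's formula [24] states that
$$P_k(t)=\mathbb E\big(t+i\sqrt{1-t^2}\,X\big)^k,\tag{3}$$
where $X$ is one coordinate of a uniform unit vector in $\mathbb R^{d-1}$. For $|z|\le1$ and $|t|<1$ we have $|z^k-t^k|\le|z-t|/(1-|t|)$. Thus, uniformly in $k$,
$$|P_k(t)-t^k|\le\frac1{(1-|t|)\sqrt{d-1}}.$$

Now take $\varepsilon'=\varepsilon+1/d$ and let $d\to\infty$. By (2), the sequences $(c_k)$ are bounded in $\ell_1$. Along a subsequence they converge termwise to the coefficients of some $p\in\mathcal A$, with $[p]\le\liminf\Gamma_1$. By the last display, $q\to p$ locally uniformly on $(-1,1)$, so $\|f-p\|\le\varepsilon$. Since $\tau_d$ concentrates at $0$, the limit of (2) with $j=1$ is the remaining claim. ∎

### A.2 The Cost of a Frequency

Let $\operatorname{dist}_\Lambda(H)$ be the uniform distance on $\mathbb R$ from $H$ to the real entire functions of exponential type at most $\Lambda$. Let $\mathcal B_\Lambda$ consist of those such functions that are bounded on $\mathbb R$. Fix a real even Schwartz function $\varphi$ with integral $1$ and Fourier transform supported in $[-1,1]$. We use four classical facts.

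- **(F1)** If $B\in\mathcal B_\Lambda$, then $|B(u)|\le\|B\|e^{\Lambda|\operatorname{Im}u|}$ and $|B'(u)|\le\Lambda\|B\|e^{\Lambda|\operatorname{Im}u|}$ [23].
- **(F2)** If $H$ is real on $\mathbb R$, and holomorphic and bounded by $M$ on $S_y$, then $\operatorname{dist}_\Lambda(H)\le CMe^{-y\Lambda}$ [23].
- **(F3)** If $D'$ is $K$-Lipschitz, then $\operatorname{dist}_\Lambda(D)\le CK/\Lambda^2$. This follows from Taylor's formula on convolving $D$ with $\Lambda\varphi(\Lambda\,\cdot)$.
- **(F4)** We have $\operatorname{dist}_\Lambda(|u|)=\beta/\Lambda$, and the distance is attained [20, 21].

**Lemma A.1.** Suppose that $f(t)=\ell(t)+(1-t^2)^\eta H(\operatorname{artanh}t)$, where $\ell$ is a polynomial and $0<\eta\le1$. Let $\alpha_0\ge\alpha_1\ge\cdots$ satisfy $\|H\|\le\alpha_0$ and $\operatorname{dist}_j(H)<\alpha_j$ for $j\ge1$. For every $n\ge1$ there is $p\in\mathcal A$ with $\|f-p\|\le\alpha_n$ and, when $\eta=1$,
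$$[p]\le[\ell]+C\sum_{j<n}W(j)\alpha_j.$$
When $\eta<1$, the same holds with $C_\eta\sqrt{1+j}\,W(j)$ in place of $W(j)$.

*Proof.* For $B\in\mathcal B_\Lambda$, put $q(z)=(1-z^2)^\eta B(\operatorname{artanh}z)$ and $M=\|B\|e^{\pi\Lambda/4}$. By (F1), on the unit disc,
$$|q|\le2M,\qquad|q'|\le(2+\Lambda)M|1-z^2|^{\eta-1}.$$
If $\eta=1$, apply Parseval and Cauchy–Schwarz to $q$ for degrees up to $N$, and to $q'$ for higher degrees. This gives
$$[q]\le2M\sqrt N+(2+\Lambda)M/\sqrt N.$$
With $N=\lceil1+\Lambda\rceil$ we get $[q]\le CW(\Lambda)\|B\|$. If $\eta<1$, Hardy's inequality $[q]\le\pi\|q'\|_{H^1}$ [26] gives $[q]\le C_\eta(1+\Lambda)M$.

Choose $B_0=0$ and $B_j\in\mathcal B_j$ with $\|H-B_j\|\le\alpha_j$. Take $p=\ell+(1-t^2)^\eta B_n(\operatorname{artanh}t)$, and apply these bounds to each difference $B_{j+1}-B_j$. ∎

For the converse direction, define
$$Tg(\xi)=\int_{\mathbb R}g(\tanh u)(1-\tanh^4u)e^{i\xi u}\,du.$$
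Note that $|Tg|\le\frac83\|g\|$.

**Lemma A.2.** Every $p\in\mathcal A$ satisfies $|Tp(\xi)|\le C(|p(0)|+[p])/W(\xi)$.

*Proof.* It suffices to treat $p=t^n$ and $\xi\ge1$, uniformly in $n\ge0$. Shift the contour to $\operatorname{Im}u=\pi/4$. There $\tanh u=e^{i\vartheta}$ and $\operatorname{Re}u=\frac12\ln\cot\frac\vartheta2$, so
$$|Tp(\xi)|=2e^{-\pi\xi/4}\Big|\int_0^\pi\cos\vartheta\;e^{i\psi(\vartheta)}d\vartheta\Big|,\qquad\psi=(n+2)\vartheta+\frac\xi2\ln\cot\frac\vartheta2.$$
Here $\psi''=\xi\cos\vartheta/(2\sin^2\vartheta)$ does not depend on $n$.

Van der Corput's lemma [25, Ch. VIII] bounds $|\int ae^{i\psi}|$ on an interval by $C(\inf|\psi''|)^{-1/2}(\sup|a|+\int|a'|)$. On each of the two intervals where $2^{-j-1}<|\cos\vartheta|<2^{-j}$, this is at most $C2^{-j/2}\xi^{-1/2}$. Sum over $j\ge0$. ∎

### A.3 Proof of Theorem 3.1

We first establish the properties of the dual measure. Write $\hat\mu(\xi)=\int e^{-i\xi x}d\mu(x)$ and $\operatorname{sinc}x=\sin x/x$.

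**Lemma A.3.** There is a real measure $\mu$ on $\mathbb R$, of total variation $1$, with the following properties.

(i) Suppose that $H=|x|+D-B$ is bounded, where $D'$ is $K$-Lipschitz and $B$ is real entire of type at most $1$. Then $|\int H\,d\mu-\beta|\le CK$.

(ii) $|\hat\mu(\xi)|\le C\max\{|\xi|-1,0\}$.

(iii) $\mu(\{0\})\ne0$.

*Proof.* The even function $h_0=|x|-|x|*\varphi$ equals $-2\int_x^\infty(s-x)\varphi(s)ds$ for $x\ge0$, so it lies in $C_0(\mathbb R)$. By (F4), its distance from $\mathcal B_1\cap C_0$ is at least $\beta$. The Hahn–Banach theorem gives a measure $\mu$ of total variation $1$ that annihilates $\mathcal B_1\cap C_0$ and has $\int h_0\,d\mu\ge\beta$.

Each $B\in\mathcal B_1$ is the bounded pointwise limit, as $s\downarrow0$, of $B((1-s)x)\operatorname{sinc}(sx)\in\mathcal B_1\cap C_0$. Hence $\mu$ annihilates all of $\mathcal B_1$.

(i) All bounded functions of the form $|x|-B$, with $B$ of type at most $1$, therefore have the same integral. By (F4), one of them, $h=|x|-B_*$, has norm $\beta$. So the common integral is $\beta$. Now apply (F3) to $D$.

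(ii) We already know that $\hat\mu=0$ on $[-1,1]$. For $0<s\le\frac12$, put
$$\chi(x)=\operatorname{sinc}^2(sx/2),\qquad h_s(x)=\frac{h((1-s)x)}{1-s}.$$
Since $\chi$ has type $s$, the product $\chi h_s$ has the form in (i), with $D=(\chi-1)|x|$ and $K\le Cs$. Thus
$$\beta-Cs\le\int\chi h_s\,d\mu\le\frac\beta{1-s}\int\chi\,d|\mu|,$$
which gives $\int(1-\chi)\,d|\mu|\le Cs$. As $1-\cos sx\le C(1-\chi(x))$,
$$|\hat\mu(1+s)|=|\hat\mu(1+s)-2\hat\mu(1)+\hat\mu(1-s)|\le2\int(1-\cos sx)\,d|\mu|\le Cs.$$
For $s>\frac12$ use $|\hat\mu|\le1$. Negative frequencies follow by conjugation.

(iii) Since $\int h\,d\mu=\|h\|$, the measure is carried by $\{|h|=\beta\}$. On each closed half-line, $h$ agrees with an entire function. That function is nonconstant, since otherwise $B_*$ would be affine and $h$ unbounded. Hence $\{|h|=\beta\}$ has no finite accumulation point, and $\mu$ is atomic.

Suppose that $\mu(\{0\})=0$, so that $\mu$ vanishes near $0$. Consider
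$$J(y)=\int h(x-y)\,d\mu(x)=\int h_0(x-y)\,d\mu(x).$$
Away from $0$ we have $h_0''=-2\varphi$. So for small $y$,
$$J''(y)=-2\int\varphi(x-y)\,d\mu(x)=0.$$
Since $J\le\beta=J(0)$, it follows that $J=\beta$ near $0$. Then $|h(x_0-y)|=\beta$ for every atom $x_0$ and all small $y$, a contradiction. ∎

We now prove the theorem. By homogeneity, take $R=1$.

**Upper bound.** With $t=\tanh u$, checking each sign of $t$ gives
$$\mathrm{ReLU}(t)=\tfrac14(1+t)^2+(1-t^2)H(u),\qquad H(u)=-\tfrac14e^{-2|u|}.$$
The function $H-|u|/2$ has a Lipschitz derivative. By (F3) and (F4), Lemma A.1 applies with $\alpha_j=\beta/(2j)+C/j^2$ for $j\ge1$.

Take $n=\lceil\beta/(2\varepsilon)\rceil+K$, where $K$ is a large fixed integer. For small $\varepsilon$ we obtain
$$\|f-p\|\le\varepsilon-\varepsilon^2,\qquad[p]^2\le CW(n)^2/n^2\le C\varepsilon\,e^{\pi\beta/(4\varepsilon)}.\tag{4}$$
Since $(\varepsilon-\varepsilon^2)^2\le\varepsilon^2-\varepsilon^3$, Proposition 3.4(a) shows that width $\lceil2[p]^2/\varepsilon^3\rceil+1$ suffices.

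**Lower bound.** Suppose that $\mathcal E_m(f)\le\varepsilon$, and take $p$ from Proposition 3.4(b). Put
$$b=\varepsilon-|p(0)|\ge0,\qquad a=|\mu(\{0\})|>0.$$
Then $[p]^2\le m(\varepsilon^2-p(0)^2)\le2m\varepsilon b$. For $\Lambda\ge1$, define
$$\mathcal L(g)=\int g\big(\tanh\tfrac x\Lambda\big)\big(1-\tanh^4\tfrac x\Lambda\big)\,d\mu(x).$$
We estimate the three terms in $\mathcal L(f)=\mathcal L(f-p)+\mathcal L(p)$.

First, $2f(\tanh u)(1-\tanh^4u)=|u|+D(u)$ with $D'$ Lipschitz. Applying Lemma A.3(i) to $|x|+\Lambda D(x/\Lambda)$ gives
$$\mathcal L(f)=\frac\beta{2\Lambda}+O(\Lambda^{-2}).$$

Second, separating the atom at $0$ gives
$$|\mathcal L(f-p)|\le a|p(0)|+(1-a)\varepsilon=\varepsilon-ab.$$

Third, Fourier inversion gives $\mathcal L(p)=\frac1{2\pi}\int Tp(\xi)\hat\mu(\xi/\Lambda)d\xi$. By Lemmas A.2 and A.3(ii),
$$|\mathcal L(p)|\le C(\varepsilon+[p])\int_\Lambda^\infty\frac{\xi-\Lambda}{\Lambda W(\xi)}d\xi\le\frac{C(\varepsilon+\sqrt{m\varepsilon b})}{\Lambda W(\Lambda)}.$$

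Combining these estimates and maximizing over $b\ge0$,
$$\frac\beta{2\Lambda}-\varepsilon\le\frac{C_1}{\Lambda^2}-ab+\frac{C\sqrt{m\varepsilon b}}{\Lambda W(\Lambda)}\le\frac{C_1}{\Lambda^2}+\frac{C_2m\varepsilon}{\Lambda^2W(\Lambda)^2}.$$
Take $\Lambda=\beta/(2\varepsilon)-K$, where $K\beta/2>C_1+1$. The left side multiplied by $\Lambda^2$ equals $K\varepsilon\Lambda$, which tends to $K\beta/2$. For small $\varepsilon$ it follows that
$$m\ge\frac{W(\Lambda)^2}{C_2\varepsilon}\asymp\varepsilon^{-2}e^{\pi\beta/(4\varepsilon)}.\qquad∎$$

### A.4 Proof of Theorem 3.2

**(a)** Put $y_0=\lambda/R<1$ and $\delta=\arctan y_0$, so that $\kappa=\pi/(2\delta)$. The singularities of $f$ are the odd multiples of $iy_0$. Fix $y_1$ and $\delta'$ with
$$y_0<y_1<\min\{1,3y_0\},\qquad\delta<\delta'<\arctan y_1.$$
We can write
$$f(t)=g(t)+\int\Big(\frac c{t-iy}+\frac{\bar c}{t+iy}\Big)d\nu(y),\tag{5}$$
where $c\ne0$ and $g$ is holomorphic near the closure of $\tanh(S_{\delta'})$. For sigmoid, SiLU and tanh, the poles are simple; take $\nu$ to be the unit mass at $y_0$ and $c$ the residue. For Softplus, take $\nu$ to be Lebesgue measure on $[y_0,y_1]$, with
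$$c=i,\qquad g(t)=\ln\frac{(1+e^{Rt})(t^2+y_1^2)}{t^2+y_0^2}.$$
Set $r=1$ for Softplus and $r=0$ otherwise. Uniformly in $\xi\ge0$,
$$\int e^{-\xi\arctan y}d\nu(y)\asymp I(\xi):=(1+\xi)^{-r}e^{-\delta\xi}.$$
Moreover,
$$I(\xi)\asymp\varepsilon\quad\Longrightarrow\quad W(\xi)^2\asymp\varepsilon^{-\kappa}\ln^{1-r\kappa}(1/\varepsilon).\tag{6}$$

*Lower bound.* In $Tf$, shift the contour to height $\delta'$ for $g$, and to height $\pi/4$ for the rational terms. The residue theorem gives
$$Tf(\xi)=2\pi ic\int(1-y^2)e^{-\xi\arctan y}d\nu(y)+O(e^{-\delta'\xi}).\tag{7}$$
Thus $|Tf(\xi)|\asymp I(\xi)$ for large $\xi$. If $\mathcal E_m(f)\le\varepsilon$, Proposition 3.4(b) and Lemma A.2 imply
$$I(\xi)\le C\varepsilon+C(1+\sqrt m\,\varepsilon)/W(\xi).$$
Choose $\xi$ with $I(\xi)=2C\varepsilon$. Since $\delta<\pi/4$, we have $1/W(\xi)=o(\varepsilon)$. Hence $\sqrt m\ge W(\xi)/2$ for small $\varepsilon$, and (6) applies.

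*Upper bound.* Let $\ell$ be the affine interpolant of $f$ at $\pm1$, and write $f=\ell+(1-t^2)H(\operatorname{artanh}t)$. Subtracting its interpolant from $1/(t-iy)$ and dividing by $1-t^2$ gives $1/((1+y^2)(t-iy))$. Hence (5) yields, for real $u$,
$$H(u)=H_0(u)+2\operatorname{Re}\int\frac{c\,(1+y^2)^{-2}}{u-i\arctan y}\,d\nu(y),$$
where $H_0$ is bounded and holomorphic on $S_{\delta'}$.

For $v>0$, the entire function $(1-e^{-ij(u-iv)})/(u-iv)$ has type $j$, and it differs from $1/(u-iv)$ on $\mathbb R$ by at most $e^{-jv}/v$. Together with (F2), this gives $\operatorname{dist}_j(H)<CI(j)$.

Let $n$ be least with $CI(n)\le\varepsilon/2$. The terms $W(j)I(j)$ eventually grow geometrically, so Lemma A.1 gives
$$\|f-p\|\le\varepsilon/2,\qquad[p]\le C\varepsilon W(n).\tag{8}$$
By Proposition 3.4(a), width $O(W(n)^2)$ suffices, and (6) applies again.

**(b)** Here $f\in\mathcal A$, so $p=f$ gives the upper bound. For any nonconstant continuous $f$, Proposition 3.4(b) gives
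$$\max f-\min f\le2[p]+2\varepsilon\le2(\sqrt m+1)\varepsilon.\tag{9}$$
Therefore $m_*(\varepsilon)=\Omega(\varepsilon^{-2})$. ∎

### A.5 Proof of Theorem 3.3

Suppose that $0<y<y'<\delta(f)$. Let $\ell$ be the affine interpolant of $f$ at $\pm1$, and put $G=(f-\ell)\circ\tanh$. This function is bounded on $S_{y'}$. Since $f$ is Lipschitz, $|G(u)|\le Ce^{-2|u|}$ on $\mathbb R$.

Apply the two-constants theorem in the rectangles $|\operatorname{Re}u-a|<1$, $0<\pm\operatorname{Im}u<y'$. At $a+ib$ with $|b|\le y$, the harmonic measure of the real side is at least some $\eta\in(0,1)$ independent of $a$. Hence $|G(u)|\le Ce^{-2\eta|\operatorname{Re}u|}$ on $S_y$, and $H=G\cosh^{2\eta}$ is bounded and holomorphic there.

By (F2), Lemma A.1 applies with $\alpha_j=Ce^{-yj}$. Let $n$ be least with $\alpha_n\le\varepsilon/2$. Proposition 3.4(a) then gives
$$m_*(\varepsilon)\le Cn^2e^{\pi n/2}=\varepsilon^{-\pi/(2y)+o(1)}.$$
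Letting $y\uparrow\delta(f)$ proves one inequality.

Conversely, suppose that $m_*(\varepsilon)=O(\varepsilon^{-\kappa})$ for some $\kappa$. By (9), $\kappa\ge2$. Proposition 3.4(b) supplies $p_j$ with $\|f-p_j\|\le2^{-j}$ and $[p_j]\le C2^{j(\kappa/2-1)}$.

The function $(p_{j+1}-p_j)\circ\tanh$ is bounded by $2^{1-j}$ on $\mathbb R$ and by $C2^{j(\kappa/2-1)}$ on $S_{\pi/4}$. By the three-lines theorem, it is bounded by $C2^{-j(1-2\kappa y/\pi)}$ on $S_y$. These bounds are summable when $y<\pi/(2\kappa)$. So $p_j$ converges on that lens to a bounded holomorphic extension of $f$, and $\delta(f)\ge\pi/(2\kappa)$. ∎

### A.6 Proof of Theorem 4.1

**(a)** Map vectors of any dimension into $\mathbb B^d$ by $\mathbf x'=\mathbf{Gx}/\max\{1,\|\mathbf{Gx}\|\}$, where $\mathbf G$ has $d$ rows and independent $N(0,1/d)$ entries. Then
$$|\mathbf w'^\top\mathbf x'-\mathbf w^\top\mathbf x|\le|\langle\mathbf{Gw},\mathbf{Gx}\rangle-\mathbf w^\top\mathbf x|+\tfrac12\big|\|\mathbf{Gw}\|^2-\|\mathbf w\|^2\big|+\tfrac12\big|\|\mathbf{Gx}\|^2-\|\mathbf x\|^2\big|.$$
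The right side has $L^2$ norm at most $2\sqrt{2/d}<3/\sqrt d$. Composing with an independent $d$-dimensional layer proves the inequality.

In the stated dimensions, the added error is $O(\varepsilon^2)$ for ReLU and $O(\varepsilon)$ for the smooth activations. In each case this changes $m_*$ by a bounded factor.

**(b)** Only the lower bounds need proof. Fix $\rho\in(0,1)$ and $\gamma>0$. Take a layer with error $\varepsilon\le\mathcal E_{m,d}(f)+1/m$, and use the notation of A.1. For $j=\lceil\gamma\ln m\rceil$ and large $m$, we have $N_j\ge((d-2)/j)^j\ge2m$. So (2) gives $\Gamma_j\le\sqrt{2m}\,\varepsilon$.

The polynomial $\sum_{k<j}c_kP_k$ is bounded by $C(1+\Gamma_j)$ on $[-1,1]$. By Bernstein's ellipse inequality, it is bounded by $C(1+\sqrt2)^j(1+\Gamma_j)$ on the unit disc.

For the other degrees, use (3) and $\mathbb Ee^{sX}\le e^{s^2/(2(d-1))}$. On the unit disc,
$$|P_k(z)|\le\mathbb E(1+\sqrt2|X|)^k\le2e^{k^2/(d-1)}.$$
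On $[-\rho,\rho]$, splitting at $|X|=\frac12$ gives
$$|P_k(t)|\le\Big(\frac{1+3\rho^2}4\Big)^{k/2}+2e^{-(d-1)/8}.$$
Take $K=\lceil C\ln m\rceil\ge j$ with $C$ large. The first bound is $m^{o(1)}$ for $k\le K$, and the second is at most $1/m$ for $k>K$.

Put $p=\sum_{k\le K}c_kP_k$. By Parseval, $[p]\le\sqrt K\max_{|z|=1}|p|$. Since $1+\sqrt2<e$, we obtain
$$[p]\le Cm^\gamma(1+\sqrt m\,\varepsilon),\qquad\max_{|t|\le\rho}|f-p|\le(1+o(1))\varepsilon.$$
Apply Proposition 3.4(a) to $p(\rho\,\cdot)$ with width $M=\lceil m^{1+3\gamma}\rceil$:
$$\mathcal E_M(f(\rho\,\cdot))\le(1+o(1))\varepsilon+m^{-1/2}.$$
The left side is given by Theorem 3.1 or 3.2(a) at scale $\rho R$. For $\rho$ near $1$ and $\gamma$ small, it dominates $m^{-1/2}$. Let $m\to\infty$, and then $\rho\uparrow1$ and $\gamma\downarrow0$.

**(c)** A polynomial of degree $k$ has an exact layer of width $\binom{d+k}d$. If $d=o(\ln m)$ and $k=\lfloor K\ln m\rfloor$ with $K$ fixed, this width is $m^{o(1)}$. The error of polynomial approximation is $O(1/k)$ for ReLU and geometric in $k$ for the smooth activations. Since $K$ is arbitrary, both rates in (b) fail. ∎

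### A.7 Proof of Corollary 4.2

Take $p$ from (4) or (8). By the Johnson–Lindenstrauss lemma (see [11, Theorem 1.3]), all $n^2$ inner products of the vectors (1) are preserved within $\eta<[p]$ in dimension $O([p]^2\eta^{-2}\ln n)$. Use $\eta=\varepsilon^2$ for ReLU and $\eta=\varepsilon/2$ otherwise. The resulting ranks are $O(\varepsilon^{-1}m_*\ln n)$ and $O(m_*\ln n)$, respectively. For ReLU, $\varepsilon^{-1}=m_*^{o(1)}$.

For the lower bound, let $d=\lceil\ln^2m_*\rceil$, and let the weights and the inputs both run over an $\varepsilon^2$-net of $\mathbb B^d$. We can take $\ln n\le d\ln(3/\varepsilon^2)=m_*^{o(1)}$.

Suppose that, for a fixed $\gamma\in(0,1)$, there is an entrywise $\varepsilon$-approximation of rank at most $m=\lfloor m_*^{1-\gamma}\rfloor$. Rounding to the net turns it into a layer, so $\mathcal E_{m,d}(f)\le\varepsilon+2L\varepsilon^2$. For small $\varepsilon$ this contradicts Theorem 4.1(b). ∎

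### A.8 Proof of Theorem 4.3

The estimator has mean $p(\mathbf w^\top\mathbf x)$, so $\|f-p\|\le\varepsilon$. At a unit vector $\mathbf w=\mathbf x$, its variance is $m^{-1}\sum_i(3^i-1)a_i^2$. Hence $|a_i|\le\sqrt{2m}\,\varepsilon\,3^{-i/2}$ for $i\ge1$.

Fix $\pi/4<y<\pi/3$ and $0<\gamma<1$. On the closure of $S_y$ we have $|\tanh u|\le\tan y<\sqrt3$. So $p\circ\tanh$ is bounded there by $M=C(1+\sqrt m\,\varepsilon)$.

For ReLU with $R=1$, facts (F2)–(F4) give
$$\frac\beta{2\Lambda}-\frac C{\Lambda^2}\le\operatorname{dist}_\Lambda(f\circ\tanh)\le\varepsilon+CMe^{-y\Lambda}.$$
Here take $\Lambda=(1-\gamma)\beta/(2\varepsilon)$.

For the smooth activations, shift the contour in $Tp$ to height $y$. With (7), this gives $I(\Lambda)\le C\varepsilon+CMe^{-y\Lambda}$. Here take $\Lambda=(1-\gamma)\delta^{-1}\ln(1/\varepsilon)$.

In both cases $Me^{-y\Lambda}=\Omega(\varepsilon)$. For small $\gamma$ we also have $e^{-y\Lambda}=o(\varepsilon)$, so
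$$\ln m\ge2y\Lambda-O(1)=(1-\gamma-o(1))\frac{4y}\pi\ln m_*(\varepsilon).$$
Let $y\uparrow\pi/3$ and $\gamma\downarrow0$. ∎

### A.9 Proof of Theorem 4.4

**Reducing the degree.** Put $\rho=1-1/\ln m_*(\varepsilon)$. Apply (4) or (8) at scale $R/\rho$, and replace the resulting $p(t)$ by $p(\rho t)$, which approximates $f$.

This changes the bound on $[p]$ by a bounded factor. For ReLU, the exponent in (4) changes by $O(1)$. For the smooth activations, $\kappa$ changes by $O(1/\ln(1/\varepsilon))$. The constants in (8) are locally uniform in $R$, because $y_1$ and $\delta'$ can be kept fixed and the terms of (5) vary continuously.

Truncating $p(\rho t)$ at degree $k$ adds error at most $[p]\rho^k$. This is below $\varepsilon^3$ for some $k=O(\ln^2m_*)$. The remaining variance budget is still of order $\varepsilon^3$ for ReLU and $\varepsilon^2$ otherwise. It therefore suffices to estimate the truncated polynomial without bias and with variance $O([p]^2/m)$.

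**Sketching.** CountSketch, and TensorSketch of order two, are random linear maps $\mathbf S$ into $\mathbb R^N$ satisfying [6, 7]
$$\mathbb E\langle\mathbf{Sa},\mathbf{Sb}\rangle=\langle\mathbf a,\mathbf b\rangle,\qquad\operatorname{Var}\langle\mathbf{Sa},\mathbf{Sb}\rangle\le C\|\mathbf a\|^2\|\mathbf b\|^2/N.$$
CountSketch takes linear time. TensorSketch takes time $O(d+N\ln N)$ on a product vector in $\mathbb R^N\otimes\mathbb R^d$.

Let $N=km$. With independent TensorSketches $\mathbf S_i$, define $\phi_0=1$ and
$$\phi_i(\mathbf x)=\mathbf S_i(\phi_{i-1}(\mathbf x)\otimes\mathbf x).$$
Then $\langle\phi_i(\mathbf w),\phi_i(\mathbf x)\rangle$ has mean $(\mathbf w^\top\mathbf x)^i$. Let $v_i$ be the supremum of its variance over the ball, so that $\mathbb E\|\phi_i(\mathbf x)\|^4\le1+v_i$. Conditioning on the earlier sketches and using Cauchy–Schwarz gives
$$1+v_i\le(1+C/N)(1+v_{i-1}).$$
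Thus $v_i=O(1/m)$ for all $i\le k$.

Replace the tensor powers in (1) by the $\phi_i$. By Minkowski's inequality, $\langle U,V\rangle$ has variance $O([p]^2/m)$, and $\mathbb E\|U\|^4,\ \mathbb E\|V\|^4=O([p]^2)$. A final independent CountSketch to $m$ coordinates adds variance $O([p]^2/m)$, and one more feature supplies $a_0$. The total time is
$$O(k(d+N\ln N))=O(d\ln^2m+m\ln^5m).\qquad∎$$

## B Limitations

Our bounds concern the worst-case error of reproducing a given neuron. They do not limit the accuracy of a network retrained on a particular data distribution, and we report no experiments. The constant factors in Theorems 3.1 and 3.2 are not determined. At the critical scale $R=\lambda$ we obtain only the exponent $2$, from Theorem 3.3. We do not claim that the power $4/3$ in Theorem 4.3 is sharp.
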